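\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,float,algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\Cover}{\textsc{Cover}}
\newcommand{\Guess}{\textsc{Guess}}
\newcommand{\Extend}{\textsc{Extend}}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\CapRank}{\textsc{Capacity-Rank}}
\newcommand{\LookRank}{\textsc{Lookahead-Ranking}}

\begin{document}
\title{Deterministic Ranking under Restricted Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study generalized sorting: ranking $n$ elements when only the edges of a known graph can be compared, and elements of consecutive ranks are promised to be adjacent. Subquadratic randomized algorithms have been known since 2011. To our knowledge, no deterministic algorithm was known to use $o(n^2)$ comparisons on all graphs. We give a deterministic polynomial-time algorithm that uses $O(n^{5/3}\log^{4/3}n)$ comparisons. We then show that, with unrestricted computation, every graph can be ranked deterministically with $O((n\log n)^{7/5})$ comparisons in the worst case.
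\end{abstract}

\section{Introduction}
\subsection{Background}
Efficient ranking rests on inferring most comparisons from a few. Falahatgar, Orlitsky, Pichapati and Suresh~\cite{FOPS} showed that noise does not prevent this. If the comparison probabilities satisfy strong stochastic transitivity and the stochastic triangle inequality, a nearly linear number of comparisons gives an approximately correct ranking. Without the triangle inequality, $\Omega(n^2)$ comparisons may be needed~\cite{FHOPR}. Most pairs may then behave like fair coins, and the few informative pairs are hard to locate.

Suppose that we are told which pairs are informative. Ranking remains difficult, because the pair that merge sort or binary search wants next may be useless. What is left, once the noise is averaged out, is the \emph{generalized sorting} problem of Huang, Kannan and Khanna~\cite{HKK}.

Its randomized complexity was recently shown to be $\Theta(n\log n)$~\cite{DM,Poly}. Much less is known about its deterministic complexity, where the ranking may be chosen by an adversary who can foresee every comparison. We show that even then polynomially fewer than $n^2$ comparisons suffice. Our bound is also polynomially below $n^{3/2}$, which was the best randomized bound for fifteen years.

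\subsection{Notation}
The set $V=\{1,\ldots,n\}$ has an unknown ranking $r$. We call $u$ \emph{lower} than $v$ if $r(u)<r(v)$. We are given a graph $G=(V,E)$ with $m$ edges in which any two elements of consecutive ranks are adjacent. Only edges can be compared, and the higher endpoint wins. The goal is to output $r$. Outcomes are stored, so each edge is paid for at most once.

A \emph{guess} for an edge names one endpoint, its \emph{owner}, as the higher one. The guess is \emph{correct} or \emph{wrong} according to $r$. A \emph{chain} of a partial order is a set of pairwise comparable elements.

Logarithms are in base two and $n$ is assumed large. Let $h=\lceil n\log n\rceil$, so that there are at most $2^h$ rankings. An event is \emph{unlikely} if its probability is at most $2^{-2h}$.

\subsection{Paper outline}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:results} lists the results. Section~\ref{sec:poly} gives the polynomial-time algorithm and Section~\ref{sec:main} the main algorithm. Section~\ref{sec:conclusion} states what remains open. All proofs are in the appendices.

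\section{Related work}
\label{sec:related}
Under the assumptions of~\cite{FOPS}, the optimal order $n\log n/\epsilon^2$ for ranking was reached in~\cite{FJOPR}.

For generalized sorting, \cite{HKK} gave a randomized algorithm with $\tilde O(n^{3/2})$ comparisons, and Kuszmaul and Narayanan~\cite{KN} one with $O(\sqrt{mn}\log n)$. In 2026 Behnezhad and Ferrante~\cite{BF} obtained $\tilde O(n^{4/3})$, and Khanna, Putterman and Song obtained $O(n\log^4n)$ (see~\cite{DM}). The optimal $O(n\log n)$ followed~\cite{DM,Poly}. As far as we know, all these algorithms are randomized.

Deterministic algorithms are known in special cases. They include matching nuts and bolts~\cite{ABFKNO,KMS}, and graphs with $q$ missing edges, where $O((q+n)\log n)$ comparisons suffice~\cite{BR}. Lu, Ren, Sun and Zhang~\cite{LRSZ} assume that every edge comes with a guess, $w$ of which are wrong. They use $O(n\log n+w)$ comparisons with randomness and $O(nw)$ without.

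We use several earlier ideas. Binary search against chains is standard in sorting partial orders~\cite{FT}. Recognizing the lowest remaining elements by their few lower neighbors goes back to~\cite{HKK}. Guessing by a majority of the consistent rankings is from~\cite{KN}, and checking a random fraction of the guesses is label-efficient prediction~\cite{HP}. Our subroutine \Extend\ adapts the random certificates of~\cite{LRSZ}, including the device of making the order of progress independent of the coins. Those certificates were extended to bounded width in~\cite{JWZZ}. Fixing coins by a union bound is Adleman's argument~\cite{Adleman}.

Together these ideas give the exponent $3/2$ (Corollary~\ref{cor:simple}). The new ingredients that lead below it are in Section~\ref{sec:look}.

\section{New results}
\label{sec:results}
All of the following algorithms are deterministic, and the bounds hold for every graph and every ranking that satisfies the promise.
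\begin{itemize}
\item A polynomial-time algorithm with $O(n^{5/3}\log^{4/3}n)$ comparisons (Theorem~\ref{thm:poly}).
\item An algorithm with $O(n\log^2n+w)$ comparisons when given guesses of which $w$ are wrong, and one with $O(\sqrt{mn\log n}+n\log^2n)$ comparisons without guesses (Corollary~\ref{cor:simple}).
\item Our main result, an algorithm with $O((n\log n)^{7/5})$ comparisons (Theorem~\ref{thm:main}). It extends to noisy comparisons (Corollary~\ref{cor:noisy}).
\end{itemize}
Only the first algorithm is claimed to run in polynomial time.

\section{Polynomial-time ranking}
\label{sec:poly}
\subsection{Algorithm outline}
Given a chain, all edges that touch it can be resolved with $O(n\log n)$ comparisons, however long the chain is. It therefore suffices to split $V$ into long chains.

The $t$ lowest remaining elements form a chain, and each has fewer than $t$ lower neighbors left. So an element that holds $t$ remaining lower neighbors, its \emph{witnesses}, can be ignored for now. We find witnesses with the help of guesses. An element may serve as a witness only a limited number of times, which keeps its removal cheap.

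\subsection{Algorithm}
\subsubsection{\Cover}
Both of our ranking algorithms maintain a set $U$ of \emph{uncovered} elements, initially $V$. They also maintain a partial order $P$ on $V$ that agrees with $r$, initially empty. After adding relations to $P$ we always take the transitive closure. Only the following subroutine changes $U$.

\begin{algorithm}[H]
\caption{\Cover}
\textbf{Input:} A chain $C\subseteq U$ of $P$.
\begin{enumerate}[nosep]
\item Locate every $v\notin C$ among its neighbors in $C$ by binary search.
\item Add the directions of all edges touching $C$ to $P$, and remove $C$ from $U$.
\end{enumerate}
\end{algorithm}

\Cover\ uses at most $n\lceil\log n\rceil$ comparisons. Let $x_1,x_2,\ldots$ be the elements of $U$ from lowest to highest. We call the pair $\{x_i,x_{i+1}\}$ \emph{link} $i$, and say that it is \emph{in $P$} if $P$ orders it.

\begin{Lemma}
\label{lem:links}
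Every link is in $P$ or is an edge of $G$. When $U=\emptyset$, the order $P$ is the ranking.
\end{Lemma}

\subsubsection{\CapRank}
The guesses come from comparing the edges of a sparsifier of $G$.

\begin{Lemma}
\label{lem:sparse}
For $0<\eta<1$, a deterministic polynomial-time algorithm uses $O(n/\eta^2)$ comparisons and guesses all edges, with at most $2\eta m\lceil\log n\rceil^2$ wrong guesses.
\end{Lemma}

\begin{algorithm}[H]
\caption{\CapRank}
\textbf{Input:} Graph $G$.\\
\textbf{Initialize:} $t=\lceil n^{1/3}\rceil$, $\lambda=\lceil n^{2/3}\rceil$, all elements unsettled. Guess all edges by Lemma~\ref{lem:sparse} with $\eta=(n\log^2n)^{-1/3}$.\\
\textbf{while} $U\ne\emptyset$:
\begin{enumerate}[nosep]
\item \textbf{for} $v\in U$, \textbf{while} $v$ is unsettled and has fewer than $t$ witnesses in $U$:
\begin{enumerate}[nosep]
\item \textbf{if} $v$ owns an edge $\{u,v\}$ that it has not tried, where $u\in U$ has been made a witness fewer than $\lambda$ times, compare it. If $v$ wins, make $u$ a witness of $v$.
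\item \textbf{else} compare all untried edges inside $U$ that $v$ owns, and call $v$ settled.
\end{enumerate}
\item Add all outcomes to $P$. Find a chain of $\min(t,|U|)$ elements of $U$ and \Cover\ it.
\end{enumerate}
\textbf{Output:} $P$.
\end{algorithm}

\begin{Theorem}
\label{thm:poly}
\CapRank\ is deterministic, runs in polynomial time, and outputs the ranking after $O(n^{5/3}\log^{4/3}n)$ comparisons.
\end{Theorem}

\section{Ranking with fewer comparisons}
\label{sec:main}
We design a randomized algorithm that is always correct and exceeds its budget only on a constant number of unlikely events. One outcome of its coins then works for all rankings at once. We begin with two subroutines.

\subsection{\Guess}
\label{sec:guess}
A copy of \Guess\ receives edges one at a time. It keeps its own set $\mathcal R$ of candidate rankings and its own sequence of independent coins.

\begin{algorithm}[H]
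\caption{\Guess}
\textbf{Initialize:} A rate $\rho$, and $\mathcal R=$ all $n!$ rankings.\\
\textbf{On receiving an edge $e$:}
\begin{enumerate}[nosep]
\item Guess $e$ by a majority vote of $\mathcal R$, breaking ties by a fixed rule.
\item With probability $\rho$, compare $e$ and delete from $\mathcal R$ the rankings that disagree with the outcome. The guess is not revised.
\end{enumerate}
\end{algorithm}

\begin{Lemma}
\label{lem:guess}
Suppose that each edge received is determined by the earlier coins of this copy and by data independent of its coins. It is unlikely that $\lceil 6h/\rho\rceil$ or more guesses are wrong. For each fixed $M$, it is unlikely that the first $M$ guesses use more than $2\rho M+2h$ comparisons.
\end{Lemma}

\subsection{\Extend}
\label{sec:extend}
\Extend\ finds links from the bottom up, and it can pass a limited number of links that it has not been given. An \emph{instance} of \Extend\ has a fixed set $U$, a fixed set $F$ of guessed edges inside $U$, and a \emph{tolerance} $b\ge1$. It may be called several times. It keeps its state between calls, while $P$ may grow.

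For $X\subseteq U$ let
\[
D(X)=X\cup\{y\in U: y\text{ is below some element of }X\text{ in }P\}.
\]
Call $X$ \emph{narrow} if $D(X)$ is a union of at most $b$ chains of $P$. Subsets of narrow sets are narrow. Let $F(u)$ be the set of edges of $F$ owned by $u$. Let $S(u)$ be the set of lower endpoints of the correctly guessed edges in $F(u)$. The algorithm does not know $S(u)$.

\begin{algorithm}[H]
\caption{\Extend}
\textbf{Initialize:} Every $u\in U$ is unfinished with $X(u)=\emptyset$, and every edge of $F$ is untried.\\
\textbf{\Test$(u)$:}
\begin{enumerate}[nosep]
\item \textbf{while} $X(u)$ is narrow and some untried $\{y,u\}\in F(u)$ has $y\notin D(X(u))$: choose such an edge uniformly at random, compare it, and mark it tried. If $u$ wins, add $y$ to $X(u)$.
\item Succeed if $X(u)$ is narrow, and fail otherwise.
\end{enumerate}
\textbf{On a call:}
\begin{enumerate}[nosep]
\item Test the unfinished elements in a fixed order. Return if all tests fail.
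\item At the first success, say at $u$, add the true directions of all edges in $F(u)$ to $P$, mark $u$ finished, and go back to Step 1.
\end{enumerate}
\end{algorithm}

\begin{Lemma}
\label{lem:extend}
\begin{enumerate}[label=(\alph*),nosep]
\item $\Test(u)$ succeeds if and only if $S(u)$ is narrow, and in that case the directions of all edges in $F(u)$ are known. Hence the tests performed in a call, and the changes it makes to $P$, do not depend on the coins of \Test.
\item Suppose that at the start of a call, at most $b-1$ of the links $1,\ldots,j$ are neither in $P$ nor in $F$. After the call, all the other links among $1,\ldots,j$ are in $P$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}
\label{lem:cost}
Fix the ranking and all coins other than those of \Test. Suppose that an algorithm runs instances with tolerances $b_1,\ldots,b_k$ and uses their work only through $P$. Outside an unlikely event, these instances compare $O(n\log^2n\sum_i b_i)$ correctly guessed edges.
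\end{Lemma}

A single instance of tolerance one gives the following.

\begin{Corollary}
\label{cor:simple}
Given guesses for all edges, a deterministic algorithm finds the ranking with $O(n\log^2n+w)$ comparisons, where $w$ is the unknown number of wrong guesses. Without guesses, $O(\sqrt{mn\log n}+n\log^2n)$ comparisons suffice deterministically.
\end{Corollary}

\subsection{\LookRank}
\label{sec:look}
\subsubsection{Algorithm outline}
On dense graphs Corollary~\ref{cor:simple} gives about $n^{3/2}$, because it guesses all $n^2$ edges with the same care. We improve on this in three steps. Logarithms are ignored in this outline.

\textbf{Postponing the careful guesses.} We first guess all edges cheaply, at rate $1/\tau$. An element is \emph{opened} when it seems to have only about $\tau$ lower neighbors left. Its remaining edges then enter a \emph{pool} and are guessed again, more carefully. The pool receives about $n\tau$ edges, so the careful guesses and their errors cost only $n\sqrt\tau$.

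\textbf{Looking ahead.} New pool edges need a new instance of \Extend, which costs about $n$. Elements must therefore be opened in large groups, before they are needed. We work in rounds, each of which covers a chain of length $\tau$. An element stays closed if it has $c$ sampled lower neighbors, again called witnesses. They suggest that it is not among the $\tau$ lowest elements.

\textbf{Repairing in batches.} Once the coins are fixed, the worst ranking can make this evidence misleading for about $n/c$ elements. Each may hide a link. Restarting \Extend\ for each of them would cost $n^2/c$, which together with the $nc$ witnesses brings back $n^{3/2}$. We instead keep one instance of tolerance $b$, the \emph{scout}, running throughout the round. It passes $b-1$ hidden links and exposes the elements that hide them. One restart at tolerance one then repairs them all.

\medskip
The total cost is about
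\[
n\sqrt\tau+nc+\frac n\tau\cdot nb+\frac{n}{cb}\cdot n .
\]
With $L=\log n$ we choose
\[
\tau=\lceil n^{4/5}L^{9/5}\rceil,\qquad c=\lceil n^{2/5}L^{2/5}\rceil,\qquad b=\lceil n^{1/5}L^{6/5}\rceil,
\]
\[
p=\frac{c}{6\tau},\qquad \rho_0=\frac L\tau,\qquad \rho_1=\sqrt{\frac L\tau}.
\]

There are two independent copies of \Guess, with rates $\rho_0$ and $\rho_1$. Let $E(v)$ be the set of edges that $v$ owns under the first copy's guesses. These sets partition $E$. To \emph{open} $v$ is to pass the edges of $E(v)$ inside $U$ to the second copy, and to put them in the pool with their second guesses. \Extend\ uses only the second guesses. Every unspecified choice or order follows a fixed rule.

\begin{algorithm}[H]
\caption{\LookRank}
\textbf{Input:} Graph $G$.\\
\textbf{Initialize:} $U=V$, with $P$ and the pool empty and all elements closed. Pass all edges to the first copy of \Guess. Give every edge an independent uniform \emph{priority} in $[0,1]$.\\
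\textbf{while} $U\neq\emptyset$ (a \emph{round}):
\begin{enumerate}[nosep]
\item \textbf{for} every closed $v\in U$: compare the edges of $E(v)$ inside $U$ with priority at most $p$, by increasing priority, until $v$ has won $c$ of them. The $c$ losers are its witnesses for this round. If the edges run out first, open $v$.
\item Create the scout, an instance of \Extend\ with tolerance $b$ on the pool edges now inside $U$.
\item \textbf{repeat} (a \emph{pass}):
\begin{enumerate}[nosep]
\item Create and call a new instance with tolerance $1$ on the pool edges now inside $U$.
\item \textbf{if} $P$ has a chain of $\min(\tau,|U|)$ elements of $U$, \Cover\ it and end the round.
\item Call the scout.
\item Open every closed $v\in U$ whose witnesses all lie in some set $D(Y)$ with $Y\subseteq U$, $|Y|\le b$ and $|D(Y)|\le\tau$. Each such opening is an \emph{alarm}.
\end{enumerate}
\end{enumerate}
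\textbf{Output:} $P$.
\end{algorithm}

Only \Extend\ and \Cover\ add relations to $P$. The outcomes seen in Step 1 and by \Guess\ are deliberately left out, and the analysis relies on this.

\subsubsection{Analysis of \LookRank}
The first lemma shows that the scout does batch the repairs. It holds for all outcomes of the coins.

\begin{Lemma}
\label{lem:passes}
Every round ends. A round with $a$ alarms has at most $2+2a/(b-1)$ passes.
\end{Lemma}

The priorities influence $P$ only through the times at which elements are opened. These times can be written down in $O(n\log n)$ bits, while each alarm requires a coincidence of probability $2^{-\Omega(c)}$. This bounds the number of alarms. The same reasoning bounds the pool and the cost of the witnesses.

\begin{Lemma}
\label{lem:priorities}
Fix the ranking and the coins of both copies of \Guess, and let $w_0$ be the number of wrong first guesses. Outside four unlikely events:
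\begin{enumerate}[label=(\alph*),nosep]
\item there are at most $8h/c$ alarms;
\item at most $w_0+2(nc+4h)/p+8hn/c$ edges enter the pool;
\item Step 1 compares at most $2nc(1+\ln n)+2pw_0+6h$ distinct edges over all rounds.
\end{enumerate}
\end{Lemma}

Adding up the costs and fixing the coins gives the main theorem.

\begin{Theorem}
\label{thm:main}
There is a deterministic algorithm that, for every graph $G$ on $n$ elements and every ranking whose consecutive elements are adjacent in $G$, outputs the ranking after $O((n\log n)^{7/5})$ comparisons.
\end{Theorem}

\begin{Corollary}
\label{cor:noisy}
Suppose that comparisons are independent, and that the higher endpoint of every edge wins with probability at least $\frac12+\epsilon$. No other condition is placed on the probabilities. An algorithm without internal randomness outputs the ranking with probability at least $1-\delta$ after $O\big(\frac{(n\log n)^{7/5}}{\epsilon^2}\log\frac n\delta\big)$ comparisons.
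\end{Corollary}

\section{Conclusion}
\label{sec:conclusion}
Ranking under restricted comparisons does not need randomness to be subquadratic. The exponent $5/3$ is attainable in polynomial time, and $7/5$ with unrestricted computation.

We have not determined the optimal deterministic exponent. We prove no lower bound beyond the classical $\Omega(n\log n)$, and we do not claim that $7/5$ is tight. It is also open whether $7/5$ can be reached in deterministic polynomial time. Our proof uses a majority vote over rankings and a nonconstructive choice of coins.

\appendix
\section{Some tools for proving lemmas}
Let $Z$ be a sum of independent Bernoulli variables, with $\mathbb EZ=\mu$. Then $\mathbb E2^{Z}\le e^{\mu}$ and $\mathbb E2^{-Z}\le e^{-\mu/2}$. By Markov's inequality,
\begin{equation}
\label{eq:tails}
\Pr(Z\ge 2\mu+s)\le2^{-s},\qquad \Pr(Z\le s)\le 2^{s-\mu/2}.
\end{equation}

\begin{Lemma}
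\label{lem:fix}
Fix $G$. Suppose that for each admissible ranking $r$, outside a constant number of unlikely events, a randomized algorithm outputs $r$ within $Q(r)$ comparisons. Then for large $n$ a deterministic algorithm does so for every admissible $r$.
\end{Lemma}
\begin{proof}
The probability that some ranking fails is $O(2^h2^{-2h})<1$. Fix an outcome of the randomness for which none does. This gives a decision tree. Such a tree can also be found from the input by exhaustive search, which needs no comparisons.
\end{proof}

\section{Proofs of Section~\ref{sec:poly}}
\subsection*{Proof of Lemma~\ref{lem:links}}
By the definition of \Cover, every edge with a covered endpoint is in $P$. If $x_i$ and $x_{i+1}$ have consecutive ranks, they are adjacent. Otherwise the elements ranked between them are all covered. Each step of the path of consecutive ranks from $x_i$ to $x_{i+1}$ is then in $P$, and so is the link. If $U=\emptyset$, all pairs of consecutive ranks are in $P$.\qed

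\subsection*{Proof of Lemma~\ref{lem:sparse}}
By~\cite{BSS}, a deterministic polynomial-time algorithm finds a weighted subgraph $H$ of $G$ with $O(n/\eta^2)$ edges such that
\[
|\mathrm{cut}_H(A)-\mathrm{cut}_G(A)|\le\eta\,\mathrm{cut}_G(A)\quad\text{for all }A\subseteq V.
\]
Compare the edges of $H$. Take any ranking $r'$ consistent with the outcomes, and guess according to $r'$.

Let $A$ and $B$ be disjoint sets with no edge of $H$ between them. Then $\mathrm{cut}_H(A\cup B)=\mathrm{cut}_H(A)+\mathrm{cut}_H(B)$. So the number of edges of $G$ between them is
\begin{equation}
\label{eq:cut}
\tfrac12\big(\mathrm{cut}_G(A)+\mathrm{cut}_G(B)-\mathrm{cut}_G(A\cup B)\big)\le\eta\sum_{v\in A\cup B}\deg_G(v).
\end{equation}

Write $r(v)-1$ and $r'(v)-1$ with $\lceil\log n\rceil$ bits. Fix positions $i$ and $j$. Group the elements by their first $i-1$ bits under $r$ and their first $j-1$ bits under $r'$. In each group, let $A$ contain the elements whose next bits are $(0,1)$, and $B$ those whose next bits are $(1,0)$. The two rankings disagree on every pair in $A\times B$, so no such pair is an edge of $H$. Summing~\eqref{eq:cut} over the groups, at most $2\eta m$ edges of $G$ arise from $(i,j)$. Every wrongly guessed edge arises from the positions where the ranks of its endpoints first differ.\qed

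\subsection*{Proof of Theorem~\ref{thm:poly}}
The $\min(t,|U|)$ lowest elements of $U$ cannot have $t$ witnesses in $U$, so they are settled after Step 1. Every edge among them has then been compared. By Lemma~\ref{lem:links} they form a chain of $P$. Step 2 can therefore be carried out by a longest-path computation. The output is correct by Lemma~\ref{lem:links}, and the running time is polynomial.

The initial comparisons and the wrong guesses both number $O(n^{5/3}\log^{4/3}n)$. Each comparison in Step 1(a) either meets a wrong guess or makes a witness. The latter happens at most $n\lambda$ times.

No element ever has more than $t$ witnesses in $U$. So at any time, at most $nt/\lambda$ elements of $U$ have been made a witness $\lambda$ times. Step 1(b) compares $v$ only with such elements, and it is executed at most once for each $v$. It costs at most $n^2t/\lambda=O(n^{5/3})$ in total. The $\lceil n/t\rceil$ calls to \Cover\ cost $O(n^{5/3}\log n)$.\qed

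\section{Proofs of Sections~\ref{sec:guess} and~\ref{sec:extend}}
\subsection*{Proof of Lemma~\ref{lem:guess}}
When a wrongly guessed edge is compared, $\mathcal R$ loses at least half of its members. The true ranking is never deleted, so this happens at most $h$ times.

Whether a guess is wrong is determined before its coin is tossed. The coins that follow wrong guesses, padded with extra coins if needed, are therefore independent with bias $\rho$. If there are $\lceil6h/\rho\rceil$ wrong guesses, at most $h$ of that many coins came up heads. By~\eqref{eq:tails} this has probability at most $2^{h-3h}$. The second claim is the first bound in~\eqref{eq:tails}.\qed

\subsection*{Proof of Lemma~\ref{lem:extend}}
(a) We always have $X(u)\subseteq S(u)$, so the test succeeds if $S(u)$ is narrow. Conversely, suppose that it succeeds. Every edge $\{y,u\}\in F(u)$ has then been tried or has $y\in D(X(u))$. In the second case $y$ is lower than $u$. So all directions are known, and $S(u)\subseteq D(X(u))$. Thus $D(S(u))=D(X(u))$, and $S(u)$ is narrow.

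(b) Suppose not. Let $i\le j$ be the first link that is in $F$ but is not in $P$ after the call. Its owner $u\in\{x_i,x_{i+1}\}$ is unfinished. All elements of $D(S(u))$ are lower than $u$, so $D(S(u))\subseteq\{x_1,\ldots,x_i\}$. At most $b-1$ of the links $1,\ldots,i-1$ are absent from $P$, so this set is a union of at most $b$ chains. By (a), $\Test(u)$ succeeds, and the call could not have returned.\qed

\subsection*{Proof of Lemma~\ref{lem:cost}}
By Lemma~\ref{lem:extend}(a), the instances, the sequence of tests, and the value of $P$ at each test are fixed. Since $P$ only grows, it takes at most $n^2$ values. The draws for different pairs of an instance and an element are independent.

Fix an instance with tolerance $b$ and an element $u$. Let $R=S(u)\setminus D(X(u))$. This set only shrinks. Call a drawn edge a \emph{hit} if it is correctly guessed. Given the past and given that the current draw is a hit, its lower endpoint is uniform in $R$. For $0\le j\le\lceil\log n\rceil$, \emph{stage} $j$ consists of the hits drawn while $2^{j-1}<|R|\le2^j$.

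Suppose that stage $j$ has more than $s$ hits. Let $D$ be the value of $D(X(u))$ just before hit $s+1$. At that moment $X(u)$ is narrow, so $D=D(Y)$ for a set $Y$ of at most $b$ chain tops. Thus $D$ belongs to a fixed family of at most $(n+1)^{b+2}$ sets, and $|S(u)\setminus D|>2^{j-1}$. Moreover, each of the first $s$ hits was drawn from a set $R\supseteq S(u)\setminus D$ of size at most $2^j$, and it landed in $D$.

For a fixed $D$ with $|S(u)\setminus D|>2^{j-1}$, a hit drawn from such an $R$ lands in $D$ with conditional probability at most $1/2$. Let $N_j$ be the number of hits in stage $j$, and let $B=\lceil(b+2)\log(n+1)\rceil$. A union bound over $D$ gives
\[
\Pr(N_j>B+s\mid\text{the history before stage }j)\le2^{-s}\qquad(s=0,1,\ldots).
\]
So $N_j-B$ is conditionally dominated by a geometric variable. The conditional mean of $2^{(N_j-B)/2}$ is at most $\sum_{s\ge1}2^{s/2}2^{-s}<4$.

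Let $T=O(kn\log n)$ be the total number of stages over all instances and elements. Multiply the conditional bounds and apply Markov's inequality. The sum of all the terms $N_j-B$ exceeds $4T+4h$ with probability at most $4^T2^{-2T-2h}=2^{-2h}$. The terms $B$ sum to $O(n\log^2n\sum_ib_i)$.\qed

\subsection*{Proof of Corollary~\ref{cor:simple}}
Call one instance with $U=V$, $F=E$ and tolerance one. All links are in $F$, so $P$ becomes the ranking by Lemma~\ref{lem:extend}(b). Each wrongly guessed edge is paid for at most once. Lemmas~\ref{lem:cost} and~\ref{lem:fix} give the first claim.

For the second claim, compare all edges if $m\le h$. Otherwise obtain the guesses from \Guess\ at rate $\sqrt{h/m}$, and apply Lemma~\ref{lem:guess} before fixing the coins.\qed

\section{Proofs of Section~\ref{sec:look}}
\subsection*{Proof of Lemma~\ref{lem:passes}}
Fix a round and let $t=\min(\tau,|U|)$. Call a link $i<t$ \emph{missing} if after Step 1 it is neither in $P$ nor in the pool. By Lemma~\ref{lem:links}, a missing link is an edge. It lies in $E(v)$ for one of its endpoints $v$, which we call its \emph{holder}. The holder is closed after Step 1, since otherwise the link would be in the pool. Let $\ell_1<\cdots<\ell_k$ be the missing links.

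Suppose that $\ell_1,\ldots,\ell_j$ are in the pool at the start of a pass. If $j=k$, Step 3(a) puts all links $1,\ldots,t-1$ in $P$ by Lemma~\ref{lem:extend}(b), and the round ends. If $j<k$, let $j'=\min(j+b-1,k)$. We claim that either the round ends in this pass, or $\ell_1,\ldots,\ell_{j'}$ are in the pool after it.

Step 3(a) puts all links before $\ell_{j+1}$ in $P$. Among the links up to $\ell_{j'}$, only $\ell_{j+1},\ldots,\ell_{j'}$ can then be outside both $P$ and the scout's edge set. There are at most $b-1$ of these. By Lemma~\ref{lem:extend}(b), Step 3(c) puts all the others in $P$.

Let $x_i$ be a holder of one of $\ell_{j+1},\ldots,\ell_{j'}$ that is still closed. The set $\{x_1,\ldots,x_{i-1}\}$ is now a union of at most $b$ chains. Since $P$ agrees with the ranking, this set equals $D(Y)$, where $Y$ consists of the chain tops. It has fewer than $\tau$ elements and contains all witnesses of $x_i$. So Step 3(d) opens $x_i$, which proves the claim.

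By induction, after $s$ passes that do not end the round, the first $\min(s(b-1),k)$ missing links are in the pool. Hence the round ends. Suppose that it has $s+2$ passes, with $s\ge0$. Pass $s+1$ did not end it, so $s(b-1)<k$, and $s(b-1)$ missing links entered the pool. Their holders were opened by alarms in this round, and each holds at most two links. Thus $s(b-1)\le2a$.\qed

\subsection*{Proof of Lemma~\ref{lem:priorities}}
Number the executions of Steps 1 and 3(d) in the order in which they occur. There are at most $n$ rounds and $n$ alarms, so by Lemma~\ref{lem:passes} there are at most $5n$ such executions. The \emph{schedule} of a run records, for each element, the execution in which it is opened, if any. There are at most $(5n+1)^n\le2^{2h}$ schedules.

The ranking and the coins of \Guess\ are fixed, and the effect of \Extend\ does not depend on its coins. Priorities and witnesses are used only to decide which elements to open. By induction over the steps, the schedule therefore determines the whole evolution of $U$, $P$, the pool and the second guesses. It also determines which openings are alarms. For each schedule that can occur, we treat these objects as fixed and bound probabilities over the unconditioned priorities. We then take a union bound over the schedules.

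(a) Let $v$ be opened by an alarm in a given schedule. At that step there is a fixed family of at most $(n+1)^b$ sets $D(Y)$, each of size at most $\tau$. For the schedule to occur, one of them must contain the other endpoints of $c$ edges of $E(v)$ with priority at most $p$. This has probability at most
\[
(n+1)^b\binom{\tau}{c}p^c\le(n+1)^b\Big(\frac e6\Big)^c\le2^{-c/2},
\]
because $b\log(n+1)\le c/2$ for large $n$. The sets $E(v)$ are disjoint, so these events are independent. A schedule with more than $8h/c$ alarms thus occurs with probability at most $2^{-4h}$. It is unlikely that any such schedule occurs.

(b) In this part and the next, ``correct'' and ``wrong'' refer to the first guesses. At most $w_0$ wrong edges enter the pool, and each alarm adds at most $n$ edges. Let $z$ be the number of correct edges added by openings in Step 1. The schedule determines these edges.

An element opened in Step 1 contributes fewer than $c$ such edges of priority at most $p$. So at most $nc$ of the $z$ edges have priority at most $p$. By~\eqref{eq:tails}, the schedule occurs with probability at most $2^{nc-pz/2}$. This is at most $2^{-4h}$ if $z\ge2(nc+4h)/p$. A union bound and (a) give (b).

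(c) By~\eqref{eq:tails}, it is unlikely that more than $2pw_0+2h$ wrong edges have priority at most $p$. It remains to count correct edges.

Fix a schedule. List the correct edges of $E(v)$ as $e_1,e_2,\ldots$ by the time at which their lower endpoint leaves $U$, latest first, with ties broken by a fixed rule. If Step 1 compares $e_j$ in some round, then $e_1,\ldots,e_j$ are all inside $U$ in that round. So $e_j$ has one of the $c$ smallest priorities among them.

The relative ranks in a sequence of independent uniform variables are independent. These events are therefore independent over $j$ and $v$, with probabilities $\min(1,c/j)$. Their expected number is at most $nc(1+\ln n)$. By~\eqref{eq:tails}, more than $2nc(1+\ln n)+4h$ of them occur with probability at most $2^{-4h}$. A union bound over the schedules completes the proof.\qed

\subsection*{Proof of Theorem~\ref{thm:main}}
Fix a ranking. By Lemmas~\ref{lem:passes} and~\ref{lem:links}, \LookRank\ outputs it after $\lceil n/\tau\rceil$ rounds, whatever the coins. Lemma~\ref{lem:guess} applies to both copies of \Guess. The input of the first is fixed. The next input of the second depends only on the ranking, the first guesses, the priorities and its own earlier coins.

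Outside a constant number of unlikely events, the following bounds hold.
\begin{itemize}
\item The first copy of \Guess\ uses $O(\rho_0n^2+h)=O(n^2L/\tau)$ comparisons, and $w_0=O(h/\rho_0)=O(n\tau)$.
\item By Lemma~\ref{lem:priorities}, Step 1 uses $O(ncL)$ comparisons and there are $O(nL/c)$ alarms. Since $L\le c$ and $nL/c\le\tau$, the pool receives at most $M$ edges, for a fixed $M=O(n\tau)$.
\item The second copy uses $O(\rho_1M+h)=O(n\sqrt{\tau L})$ comparisons. It makes $O(h/\rho_1)=O(n\sqrt{\tau L})$ wrong guesses, and \Extend\ pays for each of them at most once.
\item There are $\lceil n/\tau\rceil$ scouts. By Lemma~\ref{lem:passes}, there are $O\big(\frac n\tau+\frac{nL}{cb}\big)$ instances of tolerance one. By Lemma~\ref{lem:cost}, all instances together compare $O\big(nL^2\big(\frac{nb}{\tau}+\frac{nL}{cb}\big)\big)$ correctly guessed edges.
\item \Cover\ uses $O(n^2L/\tau)$ comparisons.
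\end{itemize}
The total is
\[
O\Big(n\sqrt{\tau L}+ncL+\frac{n^2bL^2}{\tau}+\frac{n^2L^3}{cb}\Big).
\]
For our parameters each of the four terms is $O(n^{7/5}L^{7/5})$. Lemma~\ref{lem:fix} gives the deterministic algorithm.\qed

\subsection*{Proof of Corollary~\ref{cor:noisy}}
Run the decision tree of Theorem~\ref{thm:main}, cut off at its comparison bound. Replace each comparison by the majority of $\lceil\frac1{2\epsilon^2}\ln\frac{n^2}\delta\rceil$ repetitions. By Hoeffding's inequality, each majority is wrong or tied with probability at most $\delta/n^2$. At most $n^2$ edges are compared, so all majorities are correct with probability at least $1-\delta$.\qed

\end{document}
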